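# Anchored Profiles Are Nearly Optimal Calibration Measurements under Bounded Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed-precision selector must decide how to spend its calibration budget. We study this decision when the outputs of a network with $G$ quantized tensors follow a known Gaussian prior. The interaction coefficients may have unequal variances and arbitrary correlations, provided that their normalized covariance is bounded and their scale decays with interaction order. The precision menu and output dimension have fixed size, the loss is Lipschitz in the output, and the feasible set is arbitrary. Under these assumptions, for fixed $r$ and large $G$, order-$r$ output profiles around $O(\log^4G)$ adaptively chosen anchors match every selector making $G^{r+1}/(\log G)^{4r+9}$ adaptive linear measurements, up to any fixed additive error in expected loss. The optimal loss at budget $G^\alpha$ is therefore asymptotically independent of $\alpha$ between consecutive integers. At every positive integer, there are instances whose regret falls from nearly that of random selection to zero. The proof uses no symmetry of the prior. The results count measurements, not computation, and do not assert that trained networks follow this prior.

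## 1 Introduction

An order-$r$ profile changes at most $r$ tensors of a reference allocation, called the anchor. The table of all such profiles costs about $G^r$ evaluations. Most budgets lie between two of these costs. A budget of $G^{1.9}$, for example, is far larger than a singleton table and too small for a pairwise table. The surplus could go to selected pairs, direct comparisons of promising allocations, or a sequential design unrelated to profiles.

Mantis Discovery [1] asked which measurements improve allocation, and compared scalar profiles, output profiles, and direct comparisons at matched budgets. That study also constructs networks that agree on all order-$r$ profiles but have different optima. It leaves open whether some other design makes better use of a given budget.

We answer this question for Gaussian priors with bounded normalized covariance, decaying interaction scales, fixed output dimension, and Lipschitz loss. As $G$ grows, no design improves on output profiles with a moving anchor until its budget is within logarithmic factors of the next complete table. Thus $O(G\log^4G)$ singleton evaluations match any use of $G^{1.9}$ evaluations, and $O(G^2\log^4G)$ pairwise evaluations match any use of $G^{2.9}$. The competing selector may have unlimited computation and may measure arbitrary linear functions of the interaction coefficients. A second result shows that each step between orders can be nearly as large as possible.

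The prior need not treat tensors alike. Its mean is arbitrary, and interaction strengths may depend on depth, tensor type, and precision. Coefficients of different orders may be correlated. We obtain the comparison without computing the optimal loss, by simulating an arbitrary selector with profiles.

**Relation to prior work.** HAWQ-V3 allocates precision from additive sensitivities, and CLADO measures pairwise interactions [2, 3]. Anchored decompositions, and their averages over random anchors, are standard [4, 5]. Bayesian optimization on discrete sets uses polynomial and Gaussian-process priors [6, 7].

The closest theory concerns isotropic Gaussian landscapes. Subag [8], Montanari [9], and El Alaoui, Montanari, and Sellke [10] optimize spin glasses along paths with orthogonal increments. Our anchors follow a path of this kind. Huang and Sellke [11] prove sharp limits for overlap-concentrated algorithms in even mixed spin glasses, and Benning and Döring [12] describe gradient-span algorithms on isotropic fields. These results use the symmetry of the prior and concern particular classes of algorithms. Kacham and Woodruff [13] bound rounds of adaptive linear measurements for planted matrix recovery. Van Doornmalen et al. [14] determine the cost of uniformly recovering a Boolean polynomial from noisy values.

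Three ingredients of the proof are borrowed. Removing large correlations by conditioning on little information is the idea of pinning [15, 16]. The entropy bound in Lemma 4 is a form of the selection-bias inequality of Russo and Zou [17]. The dyadic estimates follow the Rademacher–Menshov argument. The contributions are the simulation theorem and the coupling that proves it.

## 2 Priors and measurements

Each of $G$ tensors has a menu of at most $q$ precisions, with a fixed quantized candidate for each. Let $\mathcal A$ be any nonempty set of feasible allocations, such as those meeting a storage limit. Infeasible allocations may be measured.

The vector $z_a\in\mathbb R^K$ collects the outputs of allocation $a$ on a fixed calibration pool. Its loss is $R(a)=\ell(a,z_a)$, where $\ell$ is known and 1-Lipschitz in its second argument. Teacher KL and clipped squared discrepancy satisfy this condition after rescaling. The choice $K=1$, $\ell(a,z)=z$ places the prior directly on a scalar loss.

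### 2.1 Gaussian interactions

Represent precision $b$ of tensor $g$ by a vector $x_g(b)$ in a Euclidean space $E_g$, with $|x_g(b)|^2\le1/G$. The concatenation $x(a)\in E=\bigoplus_gE_g$ has norm at most one. We assume

$$
z_a=\bar z_a+\frac1{\sqrt G}\sum_{p=0}^{G}\gamma_p\,J_p[x(a)^{\otimes p}]. \tag{1}
$$

Here $\bar z_a$ is an arbitrary known mean and $\gamma_p\ge0$. Each $J_p$ is an $\mathbb R^K$-valued $p$-linear form whose coefficients vanish when two indices belong to the same block $E_g$. The vector $J$ of all coefficients is centered Gaussian with known covariance. An instance is *admissible* for $(r,q,K,\Gamma)$ if

$$
\operatorname{Cov}(J)\preceq I,\qquad \sum_p(p+1)^{r+1}\gamma_p\le\Gamma. \tag{2}
$$

For binary menus with $x_g=\pm G^{-1/2}$, equation (1) is the Fourier expansion of the output. Independent coefficients of equal variance give the mixed spin-glass model. Condition (2) permits every covariance dominated by that one. The normalization makes the random part small at a fixed allocation, while its extremes over exponentially many allocations can be of order one.

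### 2.2 Selectors and tables

Write $J=SZ$, where $\|S\|_{\mathrm{op}}\le1$ and $Z\in\mathbb R^D$ is standard Gaussian. The dimension $D$ is arbitrary, so $Z$ may also generate other quantities that are jointly Gaussian with the outputs.

A *linear measurement* returns $\langle v,Z\rangle$ exactly for a chosen vector $v$. A selector chooses measurements adaptively and returns $\hat a\in\mathcal A$. Let $L_{\mathrm{lin}}(B)$ be the infimum of $\mathbb ER(\hat a)$ over selectors making at most $B$ linear measurements. Define $L_{\mathrm{out}}(B)$ in the same way for at most $B$ evaluations of output vectors $z_a$. One evaluation consists of $K$ linear measurements. These definitions therefore cover scalar scores, Fisher scores, and direct comparisons.

The *order-$r$ table* at an anchor contains the outputs of all allocations that differ from it in at most $r$ tensors. It costs at most $(qG)^r$ evaluations. A *table selector* works in rounds. In each round it chooses anchors using earlier observations and measures their tables. Finally, it reconstructs every output by its conditional mean $\hat z_a$ and minimizes $\ell(a,\hat z_a)$ over $\mathcal A$. This is the output scoring of [1], with a moving anchor and Gaussian reconstruction.

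## 3 What an intermediate budget adds

### 3.1 Two limits on calibration

Put $B_r=\lfloor G^{r+1}/(\log G)^{4r+9}\rfloor$.

**Theorem 1.** *Fix integers $r\ge0$, $q\ge2$, $K\ge1$ and numbers $\Gamma,\eta>0$. There are $C_*$ and $G_0$, depending only on these parameters, with the following property. For $G\ge G_0$ and every admissible instance, some deterministic order-$r$ table selector uses at most $C_*\log^2G$ rounds and $C_*\log^4G$ anchors in total, and satisfies*

$$
\mathbb ER(\hat a)\le L_{\mathrm{lin}}(B_r)+\eta .
$$

This selector costs $O(G^r\log^4G)$ evaluations. For fixed $\alpha\in(r,r+1)$ and large $G$, both $L_{\mathrm{out}}(G^\alpha)$ and $L_{\mathrm{lin}}(G^\alpha)$ consequently lie between $L_{\mathrm{lin}}(B_r)$ and $L_{\mathrm{lin}}(B_r)+\eta$. This proves the next statement.

**Corollary 2.** *Fix $r,q,K,\Gamma$ and $\alpha,\alpha'\in(r,r+1)$. As $G\to\infty$, uniformly over admissible instances,*

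$$
L_{\mathrm{out}}(G^\alpha)-L_{\mathrm{out}}(G^{\alpha'})\to0,
\qquad
L_{\mathrm{out}}(G^\alpha)-L_{\mathrm{lin}}(G^{\alpha'})\to0 .
$$

Crossing an integer exponent can change the outcome almost completely.

**Proposition 3.** *For every integer $r\ge0$ and $\eta\in(0,1)$, there is $c>0$ such that the following holds for all large $G$. Some admissible instance with $q=2$, $K=1$, $\Gamma=(r+2)^{r+1}$, and a suitably chosen feasible set satisfies*

$$
\mathbb ER(a)=0\ \text{ for all }a,\qquad
\mathbb E\min_{a\in\mathcal A}R(a)\le-c,\qquad
L_{\mathrm{lin}}(B_r)\ge-\eta c .
$$

*One table of order $r+1$ determines its optimum.*

In this instance, $B_r$ measurements leave at least a fraction $1-\eta$ of the expected regret of random selection, whereas $O(G^{r+1})$ evaluations leave none. The exponent $r+1$ in Theorem 1 therefore cannot be increased. For $r\ge1$, applying the proposition with $r-1$ shows that the exponent $r$ in the selector's cost cannot be decreased.

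### 3.2 Why profiles suffice

The supplementary material contains the complete proofs. The argument has three steps.

First, we give the competing selector $o(G)$ bits of hints about its eventual choice. The hints define a moving center around which that choice is spread out in every direction. With at most $B_r$ measurements, the selector then sees essentially nothing of the chosen output beyond its order-$r$ expansion at the current center.

Second, we simulate the selector while measuring tables only when the center has moved appreciably. The difficulty is timing. Between two table rounds, the selector reads information belonging to a table whose anchor has not yet been determined. We supply this information from a reserve, which is a small Gaussian polynomial. When the table is measured, it replenishes the reserve with exactly the covariance that was spent. The withdrawals and deposits telescope, so the accumulated discrepancy is essentially the change in the reserve. This step makes symmetry of the prior unnecessary.

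Third, we remove the hints. The performance of a selector with few rounds is so concentrated that $o(G)$ bits cannot improve it appreciably.

## 4 Discussion

Under the prior studied here, three decisions suffice for asymptotically optimal calibration at a noninteger budget exponent: retain output vectors, use the highest affordable profile order, and let the anchor move. Partial tables of higher order and additional direct comparisons then have vanishing value. This complements the worst-case construction in [1]. Profiles can miss the optimum, but every design with a budget up to $B_r$ then misses it by nearly as much in expectation.

The theorem is asymptotic and does not predict results for networks with five tensors. It assumes a known prior and a fixed output dimension, and it does not address generalization beyond the calibration pool. Condition (2) excludes unknown interactions whose variances are much larger than the common scale. The anchors are chosen by dynamic programming, for which we claim no efficient implementation. The logarithmic exponents have not been optimized.

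---

# Supplementary material

Constants $C$ depend only on $r,q,K,\Gamma$. The notation $o(1)$ refers to $G\to\infty$ with all other parameters fixed, uniformly over instances and selectors. Matrix norms are Frobenius norms unless marked otherwise. Projections are orthogonal, and $\mathsf H$ denotes Shannon entropy.

## A Expansions and random indices

Equation (1) can be written as

$$
z_a=\bar z_a+h(x(a)),\qquad h(x)=G^{-1/2}\,\Psi(x)^\top Z .
$$

The map $\Psi:E\to\mathbb R^{D\times K}$ is affine in each block. Each of its columns has the form $\sum_p\gamma_pS_px^{\otimes p}$ with $\|S_p\|_{\mathrm{op}}\le1$.

Let $T(\nu;x)$ be the order-$r$ Taylor polynomial of $\Psi$ at $\nu$, evaluated at $x$. In particular, $T(x;x)=\Psi(x)$. For $\Delta=\nu'-\nu$ and $\nu^\theta=\nu+\theta\Delta$, differentiation in $\theta$ gives

$$
T(\nu';x)-T(\nu;x)=\frac1{r!}\int_0^1\nabla^{r+1}\Psi(\nu^\theta)\big[\Delta,(x-\nu^\theta)^{\otimes r}\big]\,d\theta. \tag{3}
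$$

In each column of the integrand, the degree-$p$ part is $\gamma_p$ times a sum of at most $p^{r+1}$ vectors $S_p\psi$. Each $\psi$ is a tensor product with one factor $\Delta$, $r$ factors $x-\nu^\theta$, and all remaining factors $\nu^\theta$.

Let $\mathcal P$ be the Euclidean space of $\mathbb R^K$-valued polynomials $f(x)=\sum_{j\le r}f_j[x^{\otimes j}]$, with symmetric coefficients and $\|f\|^2=\sum_j\|f_j\|^2$. On the unit ball, $|f(x)|\le\sqrt{r+1}\,\|f\|$. Define $T_\nu:\mathbb R^D\to\mathcal P$ by $T_\nu A=T(\nu;\cdot)^\top A$. For $x,\nu,\nu'$ in the unit ball, (2) and (3) imply

$$
\|T(\nu;x)\|\le C,\qquad
\|T(\nu';x)-T(\nu;x)\|+\|T_{\nu'}-T_\nu\|_{\mathrm{op}}\le C|\nu'-\nu|. \tag{4}
$$

For the operator bound, contracting $S_p^\top A$ with $\Delta$ and the factors $\nu^\theta$ leaves an $r$-tensor of norm at most $|A||\Delta|$. Substituting $x-\nu^\theta$ into this tensor increases the coefficient norm by a factor of at most $2^r$.

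**Lemma 4.** *Let $X_j$ and $V_j\ge0$ be countably many random variables with $\mathbb E\exp(\lambda X_j-\lambda^2V_j/2)\le1$ for all $\lambda>0$. Every random index $\hat\jmath$ satisfies*

$$
\mathbb EX_{\hat\jmath}\le\sqrt{2\,\mathsf H(\hat\jmath)\,\mathbb EV_{\hat\jmath}} .
$$

*Proof.* With $p_j=\mathbb P(\hat\jmath=j)$, we have $\mathbb E[p_{\hat\jmath}\exp(\lambda X_{\hat\jmath}-\lambda^2V_{\hat\jmath}/2)]\le\sum_jp_j=1$. Jensen's inequality gives $\lambda\mathbb EX_{\hat\jmath}\le\mathsf H(\hat\jmath)+\lambda^2\mathbb EV_{\hat\jmath}/2$. Optimize over $\lambda$. ∎

Call $\sum_t\langle v_t,\zeta_t\rangle$ a *Gaussian sum* if each $\zeta_t$ is standard Gaussian conditional on a past that determines $v_t$ and all earlier terms. Such a sum satisfies the hypothesis of Lemma 4 with *energy* $V=\sum_t|v_t|^2$. Different sums may use different filtrations. To bound absolute values, we include a sign in the index.

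## B Centers from a small number of hints

### B.1 The questions

Let $\hat a$ be a fixed function of $Z$, and put $\hat x=x(\hat a)$. Consider a procedure with $N\le G^{r+1}$ steps. Step $t$ begins with the questions described below. The procedure then chooses a projection $\Pi_t\succeq\Pi_{t-1}$, using its history and fresh randomness, and observes $\Pi_tZ$. Set $\Pi_0=0$ and $Q_t=\Pi_t-\Pi_{t-1}$. Assume that $\operatorname{rank}\Pi_N\le\rho$ and that the observations before step $N$ determine $\hat a$.

Put $\tau=(\log G)^2/\sqrt G$. We maintain a subspace $U\subseteq E$ and a center $\nu\in U$, both initially zero. At the start of each step, repeat the following while some unit vector $u\perp U$ satisfies

$$
\mathbb P\big(|\langle u,\hat x\rangle|>\tau\ \big|\ \text{history}\big)>\tau^{2r+2}.
$$

Choose such a $u$ by a fixed measurable rule, and ask whether $|\langle u,\hat x\rangle|>\tau$. A positive answer also supplies $c_u$, the value $\langle u,\hat x\rangle$ rounded toward zero to a multiple of $\tau^2$. In that case, add $u$ to $U$ and add $c_uu$ to $\nu$. Both kinds of answer enter the history.

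Bessel's inequality allows at most $\tau^{-2}$ positive answers. Each negative answer excludes at least one allocation, so the questions terminate. Let $\nu_t$ be the center after the questions of step $t$, and let $\mathcal F_t$ be the history just before $\Pi_tZ$ is observed. Then $\Pi_t$ is $\mathcal F_t$-measurable. The centers lie in the unit ball and have mutually orthogonal increments.

The total rounding error has norm at most $\tau$. Hence, for every vector $v$,

$$
\mathbb P\big(|\langle v,\hat x-\nu_t\rangle|>2\tau|v|\ \big|\ \mathcal F_t\big)\le\tau^{2r+2}. \tag{5}
$$

Since $\hat x$ is known at step $N$, this gives $|\hat x-\nu_N|\le2\tau$.

Encode the answers by a string $Y$. For each positive answer, it records $c_u$ and the number of negative answers since the preceding positive one. Each count has mean at most $\tau^{-2r-2}$, and hence entropy $O(\log G)$. Therefore

$$
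\mathsf H(Y)\le C\tau^{-2}\log G=CG/\log^3G. \tag{6}
$$

For each possible value $y$ of $Y$, define the *$y$-run* by reading the answers from $y$, with negative answers after $y$ is exhausted. This run chooses questions by the same rule. It conditions the law of $Z$ on the observed projection and on consistency of $\hat a$ with the answers. If that event has conditional probability zero, it asks no further questions.

On the event $Y=y$, the $y$-run coincides with the truthful run. In every $y$-run, the centers lie in the unit ball and have orthogonal increments. Because $y$ is fixed, each $Q_tZ$ is conditionally standard Gaussian on the range of $Q_t$.

### B.2 What the observations contain

Write $\Theta_t=T(\nu_t;\hat x)$ and $\omega=\tau^{r+1}\sqrt\rho+\tau^2$.

**Lemma 5.** *In the truthful run, every stopping time $s\le N$ of $(\mathcal F_t)$ satisfies*

$$
\mathbb E\|\Pi_s(\Psi(\hat x)-\Theta_s)\|^2\le C\omega. \tag{7}
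$$

*Moreover,*

$$
\mathbb E\sum_{t=1}^N\|Q_t(\Psi(\hat x)-\Theta_t)\|^2\le C\omega\log^2G. \tag{8}
$$

*Proof.* Let $s\le s'$ be stopping times, let $\Delta=\nu_{s'}-\nu_s$, and let $Q$ be an $\mathcal F_s$-measurable projection. Write $\mathbb E_s$ for expectation given $\mathcal F_s$. We first show that

$$
\mathbb E_s\|Q(\Theta_{s'}-\Theta_s)\|^2
\le C\tau^{r+1}\sqrt{\operatorname{rank}(Q)\;\mathbb E_s|\Delta|^2}. \tag{9}
$$

By (2), (3), and Minkowski's inequality, it suffices to prove this bound for one vector $S_p\psi$ at a fixed $\theta$, with a constant independent of $p$. The tensor $\psi$ has one factor $\Delta$ and $r$ factors

$$
w=(1-\theta)(\hat x-\nu_s)+\theta(\hat x-\nu_{s'}).
$$

Its other factors have norm at most one. Let $(\tilde\psi,\tilde\Delta,\tilde w)$ be a conditionally independent copy of $(\psi,\Delta,w)$ given $\mathcal F_s$. Cauchy–Schwarz gives

$$
\mathbb E_s|QS_p\psi|^2
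=\big\langle S_p^\top QS_p,\ \mathbb E_s\psi\psi^\top\big\rangle
\le\sqrt{\operatorname{rank}(Q)\;\mathbb E_s\langle\psi,\tilde\psi\rangle^2}.
$$

Also, $|\langle\psi,\tilde\psi\rangle|\le|\langle\Delta,\tilde\Delta\rangle|\,|\langle w,\tilde w\rangle|^r$. Fix the copy, and apply (5) at times $s$ and $s'$ with $v=\tilde\Delta$ and $v=\tilde w$. Except with probability $4\tau^{2r+2}$,

$$
|\langle\Delta,\tilde\Delta\rangle|\le4\tau|\tilde\Delta|,\qquad|\langle w,\tilde w\rangle|\le4\tau .
$$

These two quantities are always at most $|\tilde\Delta|$ and $4$, respectively. Hence $\mathbb E_s\langle\psi,\tilde\psi\rangle^2\le C\tau^{2r+2}\mathbb E_s|\Delta|^2$, which proves (9).

By (4), $\|\Psi(\hat x)-\Theta_N\|\le C\tau$. Taking $s'=N$ and $Q=\Pi_s$ in (9) now proves (7).

For (8), arrange the steps in a dyadic tree with $L=O(\log G)$ levels. For each left child $I$, write its right sibling, truncated at $N$, as $(s_I,s_I']$. Discard $I$ if that sibling is empty. Then

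$$
\Theta_N-\Theta_t=\sum_{I\ni t}(\Theta_{s'_I}-\Theta_{s_I}),
$$

with at most $L$ terms. The projection $Q_I=\sum_{t\in I}Q_t$ is $\mathcal F_{s_I}$-measurable, and

$$
\sum_t\|Q_t(\Theta_N-\Theta_t)\|^2\le L\sum_I\|Q_I(\Theta_{s'_I}-\Theta_{s_I})\|^2 .
$$

At each level, the ranks sum to at most $\rho$ and the squared center increments sum to at most one. By (9) and Cauchy–Schwarz, each level contributes at most $C\tau^{r+1}\sqrt\rho$ to the expectation of the sum over $I$. Finally, $\sum_t\|Q_t(\Psi(\hat x)-\Theta_N)\|^2\le C\tau^2$. This proves (8). ∎

## C Proof of Theorem 1

Randomization cannot lower the optimal expected loss under a known prior. Fix, therefore, a deterministic selector making exactly $B_r$ linear measurements, and let $\hat a$ be its output. For $\varepsilon\in(0,1)$ and a constant $C_1$ chosen below, set

$$
\delta=\frac{\varepsilon}{C_1\log^2G},\qquad n=\lfloor1/\delta\rfloor+2,\qquad M=\lceil n/\varepsilon\rceil .
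$$

The table selector will use $n$ rounds with $M$ anchors per round.

### C.1 Adding tables to the competing selector

Run the procedure of Section B with two kinds of step. Step $t$ is a *table step* in any of the following cases:

- $t=1$;
- $|\nu_t-\nu_s|^2>\delta$, where $s$ is the latest table step;
- all $B_r$ measurements have been made.

At a table step, take the point nearest to $\nu_t$ in the convex hull of all vectors $x(a)$, feasible or not. This hull is a product over tensors, so the point is the mean of a product distribution on allocations. Draw $M$ independent anchors from that distribution and observe their tables.

Every other step is *ordinary* and makes the competing selector's next measurement. Let $A_t$ be the normalized component of its measurement vector orthogonal to the range of $\Pi_{t-1}$, with $A_t=0$ if that component vanishes. Then $Q_t=A_tA_t^\top$. The competing selector ignores the tables and hints.

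Stop at the $n$th table step. By orthogonality of the center increments, at most $n-1$ table steps precede the last measurement. Thus $N=B_r+n$, and $\hat a$ is known before step $N$. For large $G$ we may take $\rho=2B_r$, since the tables add rank at most $nMK(qG)^r$. It follows that

$$
\omega\le C(\log G)^{-5/2}. \tag{10}
$$

Let $t_1<\dots<t_n$ be the table steps, and put $t_0=0$. Let $I_i$ be the set of ordinary steps between $t_{i-1}$ and $t_i$. Let $\bar\Pi_i$ project onto the span of the measurement vectors in the first $i$ rounds of tables alone. Put $\bar\Pi_0=0$ and $\bar Q_i=\bar\Pi_i-\bar\Pi_{i-1}$. We have $\bar\Pi_i\preceq\Pi_{t_i}$.

**The tables contain the expansion at the center.** In the truthful run,

$$
\mathbb E\|(I-\bar\Pi_i)\Theta_{t_i}\|^2\le C(\tau^2+1/M). \tag{11}
$$

To see this, use block affinity to write

$$
T(v;x)=\sum_{|\mathcal S|\le r}\partial_{\mathcal S}\Psi(v)\big[(x_g-v_g)_{g\in\mathcal S}\big],
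$$

where $\mathcal S$ ranges over sets of tensors. When $v$ and $x$ represent allocations, each term is a finite difference of profiles at the anchor $v$. Thus the columns of $T(v;\hat x)$ lie in the range of $\bar\Pi_i$ for every sampled anchor $v$.

The expression is also affine in each block of $v$. Its expectation under a product distribution therefore equals its value at the mean. By (5), $\nu_{t_i}$ is within $4\tau$ of the conditional mean of $\hat x$, and hence of the convex hull. Given the preceding history, the anchors are independent of $\hat x$. Averaging over the $M$ anchors and applying (4) proves (11).

**Little variance is read between tables.** For $t\in I_i$, define

$$
b_t=(T_{\nu_t}-T_{\nu_{t_{i-1}}})A_t\in\mathcal P .
$$

This polynomial is known before the observation at step $t$. For sufficiently large $C_1$, every $y$-run satisfies

$$
\sum_{t\in I_i}b_tb_t^\top\preceq\varepsilon I. \tag{12}
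$$

Indeed, let $f\in\mathcal P$ have norm one. Split each interval $(t_{i-1},t]$ into at most $L=O(\log G)$ dyadic intervals $(s,s']\subseteq I_i$. Cauchy–Schwarz, Bessel's inequality for the vectors $A_t$, and (4) give

$$
\sum_{t\in I_i}\langle b_t,f\rangle^2
\le L\sum_{(s,s']}\big|(T_{\nu_{s'}}-T_{\nu_s})^\top f\big|^2
\le CL\sum_{(s,s']}|\nu_{s'}-\nu_s|^2
\le CL^2\delta .
$$

The last step uses orthogonality and $|\nu_t-\nu_{t_{i-1}}|^2\le\delta$ for $t\in I_i$. This proves (12).

### C.2 Simulation from a Gaussian reserve

Fix $y$. We construct a randomized table selector that faces its own instance $Z^\star$ and simulates the $y$-run on a fictitious vector $Z$. It maintains a reserve $\beta\in\mathcal P$, initially a private draw $\beta^0\sim N(0,\varepsilon I)$. The construction preserves the following invariant.

> Conditional on the simulated history, the reserve is centered Gaussian with covariance $\varepsilon I-\sum b_tb_t^\top$. The sum runs over the ordinary steps completed since the latest table step.

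*Ordinary step.* Let $\Sigma$ be the current covariance in the invariant. By (12), $\Sigma\succeq b_tb_t^\top$. The reserve therefore has the law of $\xi b_t+\beta'$, where $\xi\sim N(0,1)$ and $\beta'\sim N(0,\Sigma-b_tb_t^\top)$ are independent. Draw $\xi_t$ from the conditional law of $\xi$ given that this sum equals $\beta$. Report $\xi_t$ as the value of $\langle A_t,Z\rangle$, and update

$$
\beta\leftarrow\beta-\xi_tb_t .
$$

Given the simulated history, $\xi_t$ is standard Gaussian and independent of the new reserve. The invariant is preserved, and no real measurement has been made.

*Table step $i$.* Draw the anchors prescribed by the simulated run, and measure their tables on $Z^\star$. This reveals $\bar Q_iZ^\star$. Using a fresh standard Gaussian vector $Z_i'$, form

$$
\zeta_i=\bar Q_iZ^\star+(I-\bar Q_i)Z_i' .
$$

The selector's past depends on $Z^\star$ only through $\bar\Pi_{i-1}Z^\star$. Thus $\zeta_i$ is standard Gaussian conditional on that entire past, including the reserve. Report $Q_{t_i}\zeta_i$ as the value of $Q_{t_i}Z$, and update

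$$
\beta\leftarrow\beta+\sum_{t\in I_i}\langle A_t,\zeta_i\rangle\,b_t .
$$

The nonzero vectors $A_t$ are orthonormal and orthogonal to the range of $Q_{t_i}$. The deposit is therefore conditionally independent of the reported observation and of the remaining reserve. Its covariance is $\sum_{t\in I_i}b_tb_t^\top$, so the reserve covariance returns to $\varepsilon I$.

At the end, draw $(I-\Pi_N)Z$ as a fresh standard Gaussian vector on the unobserved subspace. Every reported observation has the correct conditional law. Hence $Z$ and the random seeds for the anchors have their original joint law, and the simulated history is their $y$-run.

Meanwhile, the real selector has used $n$ rounds of $M$ tables. Its conditional mean for the random part of its own outputs is

$$
F^y(x)=G^{-1/2}\Psi(x)^\top\bar\Pi_nZ^\star=G^{-1/2}\sum_i\Psi(x)^\top\bar Q_i\zeta_i .
$$

We place these simulations on one probability space. First draw $Z$ and the anchor seeds. Then, for each $y$, draw the remaining variables of its simulation from their conditional law. Each simulation keeps its law, while $h$, $\hat a$, and $Y$ are common to all of them.

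### C.3 The simulation error

For fixed $y$ and $x=x(a)$, define

$$
d_t(x)=\Psi(x)^\top A_t-b_t(x),
$$

$$
e_i(x)=(\bar Q_i-\Pi_{t_i}+\Pi_{t_{i-1}})\Psi(x)+\sum_{t\in I_i}A_td_t(x)^\top .
$$

Let $\beta^{\mathrm{end}}$ be the final reserve. The construction gives

$$
\beta^{\mathrm{end}}-\beta^0=\sum_i\sum_{t\in I_i}\big(\langle A_t,\zeta_i\rangle-\xi_t\big)b_t,
\qquad
\Pi_NZ=\sum_i\Big(Q_{t_i}\zeta_i+\sum_{t\in I_i}\xi_tA_t\Big).
$$

Since $\Pi_{t_i}-\Pi_{t_{i-1}}=Q_{t_i}+\sum_{t\in I_i}A_tA_t^\top$, substitution yields the exact identity

$$
\begin{aligned}
\sqrt G\,\big(F^y(x)-h(x)\big)={}&\beta^{\mathrm{end}}(x)-\beta^0(x)+\sum_ie_i(x)^\top\zeta_i\\
&-\sum_i\sum_{t\in I_i}\xi_td_t(x)-\Psi(x)^\top(I-\Pi_N)Z .
\end{aligned} \tag{13}
$$

Each coordinate of each of the five terms is a Gaussian sum. The two reserves have law $N(0,\varepsilon I)$, so their terms have energy at most $(r+1)\varepsilon$. The third term uses the real selector's filtration. The last two use the simulated history.

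We bound the remaining energies at $y=Y$ and $x=\hat x$. They depend only on the truthful run. Write $\Psi=\Psi(\hat x)$, put $\chi_0=0$, and set

$$
\chi_i=\|\Pi_{t_i}(\Psi-\Theta_{t_i})\|+\|(I-\bar\Pi_i)\Theta_{t_i}\| .
$$

By (7) and (11), $\mathbb E\chi_i^2\le C(\omega+1/M)$. For $t\in I_i$,

$$
d_t=(\Psi-\Theta_t)^\top A_t+\Theta_{t_{i-1}}^\top A_t,
$$

and $\bar\Pi_{i-1}A_t=0$. Hence

$$
\sum_{t\in I_i}|d_t|^2\le2\sum_{t\in I_i}\|Q_t(\Psi-\Theta_t)\|^2+2\chi_{i-1}^2 .
$$

The projection $\Pi_{t_i}-\bar\Pi_i$ is dominated by both $\Pi_{t_i}$ and $I-\bar\Pi_i$. Thus $\|(\Pi_{t_i}-\bar\Pi_i)\Psi\|\le\chi_i$, which gives

$$
\|e_i\|\le\chi_i+\chi_{i-1}+\Big(\sum_{t\in I_i}|d_t|^2\Big)^{1/2}.
$$

Finally, $\|(I-\Pi_N)\Psi\|\le\chi_n+C\tau$. By (8) and (10), the total expected energy is at most

$$
C\big(\varepsilon+\omega\log^2G+n\omega+n/M\big)\le C\varepsilon+o(1).
$$

By (6), the index $(Y,\hat a)$ together with a sign has entropy at most $CG$. Applying Lemma 4 to every coordinate of every term in (13) proves

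$$
\mathbb E|F^Y(\hat x)-h(\hat x)|\le C\sqrt\varepsilon+o(1). \tag{14}
$$

### C.4 Removing the hints

Consider table selectors with $n$ rounds and $M$ anchors per round. The state after round $i$ consists of the anchors used so far and the vector $v=\bar\Pi_iZ^\star$. Define the terminal cost

$$
W_n=\min_{a\in\mathcal A}\ell\big(a,\ \bar z_a+G^{-1/2}\Psi(x(a))^\top v\big).
$$

Define $W_{i-1}$ backward as the minimum, over the finitely many choices of the next anchors, of the expectation of $W_i$ at $v+\bar Q_iZ'$. Here $Z'$ is a fresh standard Gaussian vector. By induction, each $W_i$ is $CG^{-1/2}$-Lipschitz in $v$.

The minimizing choices define a deterministic table selector with expected terminal cost $W_0$. Given its observations, the reconstruction error at its chosen allocation has expected norm at most $CG^{-1/2}$. Its expected loss is therefore at most $W_0+CG^{-1/2}$.

We use Gaussian concentration [18]: a $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\Lambda^2/2}$ for all real $\lambda$. Under any randomized table selector, the conditional mean of $W_i$, given the past and the chosen anchors, is at least $W_{i-1}$. Applying concentration in each round gives

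$$
\mathbb E\exp\big(\lambda(W_0-W_n)\big)\le\exp(Cn\lambda^2/G),\qquad\lambda>0 .
$$

This holds for the terminal cost $W_n^y$ of every simulation. Lemma 4 and (6) imply

$$
W_0-\mathbb EW_n^Y\le C\sqrt{n\,\mathsf H(Y)/G}=o(1).
$$

Because $\hat a$ is feasible and $\ell$ is Lipschitz,

$$
W_n^Y\le R(\hat a)+|F^Y(\hat x)-h(\hat x)| .
$$

Together with (14), these inequalities bound the deterministic table selector's expected loss by $\mathbb ER(\hat a)+C\sqrt\varepsilon+o(1)$. The table selector does not depend on the competitor, so we may take the infimum over competitors. Choose $\varepsilon$ with $C\sqrt\varepsilon\le\eta/2$, and then take $G$ large. Since $n=O(\log^2G)$ and $nM=O(\log^4G)$, Theorem 1 follows. ∎

## D Proof of Proposition 3

Take $x_g=\pm G^{-1/2}$, $\bar z=0$, and $\ell(a,z)=z$. Let $\gamma_{r+1}=1$, with all other scales zero. Give $J_{r+1}$ independent standard Gaussian coefficients on tuples of distinct indices. Then $\Psi(x)$ is $x^{\otimes(r+1)}$ with the repeated-index entries deleted. One table of order $r+1$ determines every loss. In this section, constants depend only on $r$.

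Fix $\theta\in(0,1/2)$ and put $\kappa=\theta^4/20$. Choose $\mathcal A$ to consist of $\lceil e^{\kappa G}\rceil$ allocations with

$$
|\langle x(a),x(a')\rangle|\le\theta^2/2\qquad(a\ne a').
$$

Such a set exists for large $G$. A uniformly random pair violates the condition with probability at most $2e^{-G\theta^4/8}$, so a union bound applies.

For large $G$, the vectors $\Psi(x(a))$, $a\in\mathcal A$, have pairwise distances at least one. Sudakov's inequality [18] states that $m$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $\sigma$ have expected maximum at least $c_0\sigma\sqrt{\log m}$, for a universal $c_0>0$. Thus $\mathbb E\min_{\mathcal A}R\le-c$, where $c=c_0\sqrt\kappa$.

Apply Theorem 1 with accuracy $\theta\sqrt\kappa$, and let $\hat a$ be the output of the resulting $n$-round table selector. Insert the questions of Section B before each round and once at the end. Here $\rho=O(G^r\log^4G)$, so (7) gives

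$$
\mathbb E\sum_{i\le n}\|\Pi_i(\Psi(\hat x)-\Theta_i)\|^2=o(1). \tag{15}
$$

Let $s$ be the first step with $|\nu_s|>\theta$, or $n+1$ if there is none. In the truthful run such a step exists, because $|\hat x|=1$. The unobserved part of $R(\hat a)$ has mean zero, so

$$
\mathbb ER(\hat a)=G^{-1/2}\,\mathbb E\sum_{i<s}\langle Q_iZ,\Psi(\hat x)\rangle
+G^{-1/2}\,\mathbb E\sum_{s\le i\le n}\langle Q_iZ,\Psi(\hat x)\rangle. \tag{16}
$$

Since $T(0;x)=0$, inequality (4) gives $\|\Theta_i\|\le C\theta$ for $i<s$. By (15), the first sum in (16) has expected energy at most $C\theta^2+o(1)$. Its index $(Y,\hat a)$ has entropy at most $(\kappa+o(1))G$. Lemma 4 bounds its contribution below by $-C\theta\sqrt\kappa-o(1)$.

For the second sum, rounding toward zero ensures $\langle\hat x,\nu_s\rangle\ge|\nu_s|^2$. Thus $\hat x$ has inner product greater than $\theta$ with the unit vector $\nu_s/|\nu_s|$. If $m$ feasible vectors have this property, the squared norm of their sum gives

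$$
m^2\theta^2\le m+m^2\theta^2/2,
$$

so $m\le2/\theta^2$. This list is known before the observation at step $s$. Index the second sum by $Y$ and the position of $\hat x$ in the list. Each fixed index gives a Gaussian sum of energy at most one, taken to be zero if the list entry does not exist. The index has entropy $o(G)$, so Lemma 4 bounds this contribution by $o(1)$ in absolute value.

Combining the two bounds with Theorem 1 gives $L_{\mathrm{lin}}(B_r)\ge-C\theta\sqrt\kappa$ for large $G$. Choose $\theta$ so that $C\theta\le\eta c_0$. ∎
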